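\documentclass[conference,twocolumn,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{ass}{Assumption}
\DeclareMathOperator{\med}{med}

\begin{document}

\title{The Energy Cost of Zero-Error Molecular\\ Communication with Two Reservoirs and Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter that draws molecules from two reservoirs can deliver one nat of mutual information for the Landauer energy $kT$. We ask whether the same energy suffices for communication with no errors at all. For large reservoirs of ideal solution with known contents, whose molecules reach the receiver in order and without loss, we find the exact energy per nat of zero-error communication with feedback, for any fixed number of species. With one solute, and a low-concentration reservoir $r\geq 1$ times as large as the high one, this energy is $kT$ exactly when the concentration ratio is at least $r^2$, and infinite exactly when the ratio is at most $r$. Without feedback, reservoirs that both contain a positive fraction of some species never attain $kT$.
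\end{abstract}

\section{Introduction}

A molecular transmitter releases matter whose composition depends on the message, and preparing that matter takes free energy. Eckford, Kuznets-Speck, Hinczewski and Thomas \cite{Eckford18} isolated this cost in a minimal system, in which molecules are picked one at a time from two reservoirs and identified by a detector. They showed that each nat of mutual information costs at least $kT$, the energy in Landauer's principle \cite{Landauer61}, with equality when the reservoirs are used in proportion to their sizes. Later work has examined the design of such transmitters \cite{Jing25} and the energy cost of signaling inside cells \cite{Bryant23}.

Mutual information describes communication with a small but positive probability of error. The channel of \cite{Eckford18} is memoryless with positive transition probabilities, so it cannot convey even one bit with certainty, with or without feedback \cite{Shannon56}. However, it is memoryless only because depletion is neglected. A finite reservoir releases exactly the molecules that it contains, and this conservation law can rule out wrong messages with certainty. We therefore ask how far the result of \cite{Eckford18} can be strengthened to zero error.

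The closest mathematical work is that of Berlekamp \cite{Berlekamp64} and Zigangirov \cite{Zigangirov76}, who found the feedback capacity of a binary channel that corrupts at most a given fraction of its symbols. Our converse adapts Berlekamp's idea of counting outputs on an initial part of the transmission and making the remainder useless. Our code uses list decoding \cite{Elias57}, which Ahlswede combined with feedback \cite{Ahlswede73}, and it names list members by a few label bits, as in \cite{Gupta22}. Channels with a store that is refilled by the input have also been studied \cite{AhlswedeKaspi87,Chen26}. To our knowledge, the zero-error capacity of reservoirs that are drawn down has not been determined.

Our main result (Theorem \ref{thm:main}) gives this capacity for two large reservoirs of known contents, with feedback and perfect delivery. In units of $kT$, it is the least free energy that can remain after an identical sample is discarded from both reservoirs. This gives a necessary and sufficient condition for attaining the Landauer energy (Corollary \ref{cor:threshold}). The solutions need not be dilute. We also show that feedback is necessary when the reservoirs share a species (Theorem \ref{thm:nofb}).

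\section{Physical Model and Concepts}

\subsection{Free energy of the reservoirs}

There are $d\geq2$ species, counting the solvent. The contents of the {\em high} and {\em low} reservoirs are vectors $H$ and $L$ of $d$ nonnegative counts, which form a table $A=(H,L)$. We write $|v|$ for the sum of the entries of a vector or table, and put $n_H=|H|$, $n_L=|L|$ and $n=n_H+n_L$. Inequalities between vectors, and the minimum $H\wedge L$, are taken entry by entry. Logarithms are natural.

Let $\phi(p)=p\log p$, with $\phi(0)=0$. An ideal solution with contents $v$ has mixing entropy $kS(v)$, where $k$ is Boltzmann's constant and
\begin{equation}
S(v)=\phi(|v|)-\sum_y\phi(v_y).
\end{equation}
At temperature $T$, separating a uniform solution into the two reservoirs requires free energy $G=kTF(A)$, where
\begin{align}
F(H,L)&=S(H+L)-S(H)-S(L) \label{eqn:F}\\
&=S(n_H,n_L)-\sum_y S(H_y,L_y). \label{eqn:F2}
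\end{align}
For one dilute solute, this reduces to the expression in \cite{Eckford18}. Note that $F(A)/n$ is the mutual information of the joint distribution $A/n$. We also use these formulas for tables with nonnegative real entries.

\subsection{Landauer's principle and feedback}

Landauer's principle assigns a cost of $kT$ to each nat that is erased. This matters for feedback: a transmitter that recorded every molecule it released would accumulate a record whose erasure cost is of order $nkT$, comparable to $G$. We prove our converse for a transmitter that has this complete record for free. Our code needs only $O(\log n)$ bits of measurements and replies, whose erasure cost is negligible. As in \cite{Eckford18}, detection and computation are not charged.

\section{Communication model}

\subsection{Minimal channel with depletion}

In each channel use, the transmitter selects a nonempty reservoir, with input $1$ for high and $0$ for low. A random molecule is removed from that reservoir and is not replaced. The receiver observes its species, but not its origin. After $n$ uses both reservoirs are empty, so every codeword is matched to the reservoirs in the sense of \cite{Eckford18}.

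\begin{ass}
\label{ass:limit}
The number of species is fixed. As $n\to\infty$, $A/n$ tends to a table $\bar A=(\bar H,\bar L)$ with $F(\bar A)>0$.
\end{ass}

\subsection{Zero-error codes}

A {\em feedback code} assigns to each message a rule for choosing the next reservoir from the past outputs. An output word is {\em possible} for a message if, when its rule is run against that word, the molecules attributed to the two reservoirs have counts $H$ and $L$. The code is {\em zero-error} if no word is possible for two messages. A code of shorter length can be extended by emptying the reservoirs, so length $n$ entails no loss.

Let $M_0$ be the largest number of messages in a zero-error feedback code. The {\em zero-error energy per nat} is
\begin{equation}
\mathcal{E}=\lim_{n\to\infty}\frac{G}{\log M_0}.
\end{equation}

\section{Energy per unit information}

\subsection{Discarding a common sample}

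The last molecules in the two reservoirs may happen to form identical samples. The following lemma shows that such a remainder is useless, as is any remainder in which one reservoir's contents include the other's.

\begin{lemma}
\label{lem:pair}
Suppose that, after the same outputs, two messages leave the same contents $(H,L)$, with $H\leq L$ or $L\leq H$. Then some continuation is possible for both.
\end{lemma}
\begin{IEEEproof}
Write $\bar x=1-x$. We maintain nonnegative integer vectors $C$ and $U_{xx'}$, for $x,x'\in\{0,1\}$, such that:
\begin{itemize}
\item under the first message, reservoir $x$ holds $C+U_{x0}+U_{x1}$;
\item under the second, reservoir $x'$ holds $C+U_{0x'}+U_{1x'}$;
\item for each $(x,x')$, at least one of $U_{xx'}$, $U_{\bar x\bar x'}$ is zero.
\end{itemize}
Initially $C=H\wedge L$, $U_{11}=H-C$, $U_{00}=L-C$, and $U_{01}=U_{10}=0$.

Suppose the two messages select $x$ and $x'$. If $U_{xx'}\neq0$, output a molecule of $U_{xx'}$ and delete it from that vector. If $U_{xx'}=0$, then $C\neq0$. Otherwise the selected reservoirs would hold $U_{x\bar x'}$ and $U_{\bar xx'}$, one of which is empty. In this case, output a molecule of $C$ and move it from $C$ to $U_{\bar x\bar x'}$. Both steps preserve the three properties, so we can continue until the reservoirs are empty.
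\end{IEEEproof}

This suggests the quantity
\begin{equation}
\label{eqn:F0}
F_0(H,L)=\min_{0\leq Z\leq H\wedge L}F(H-Z,L-Z),
\end{equation}
where $Z$ is real. Clearly $0\leq F_0\leq F$, and $F_0$ is homogeneous of degree one. It is also continuous, as is seen by writing $Z_y=s_y\min(H_y,L_y)$ with $s\in[0,1]^d$.

The minimization reduces to one scalar equation. For $0<a<1$, put $\theta=\log\frac{a}{1-a}$ and
\begin{equation}
f_a(u,v)=-u\log a-v\log(1-a)-S(u,v).
\end{equation}
This is $u+v$ times the binary relative entropy of $u/(u+v)$ with respect to $a$. From (\ref{eqn:F2}),
\begin{equation}
\label{eqn:identity}
\sum_y f_a(H_y,L_y)=F(H,L)+f_a(|H|,|L|).
\end{equation}
The last term has infimum zero over $a$. Hence $F_0(A)=\inf_a\Psi_a(A)$, where
\begin{align}
\Psi_a(A)&=\sum_y\psi_a(H_y,L_y),\\
\psi_a(u,v)&=\min_{0\leq z\leq\min(u,v)}f_a(u-z,v-z).
\end{align}
With $\med$ denoting the median, let
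\begin{align}
\Gamma(A,a)&=\sum_y\med\{H_y,L_y,a(H_y+L_y)\}-|H|, \label{eqn:Gamma}\\
\omega(A)&=\min(|H|,|L|)-|H\wedge L|. \label{eqn:margin}
\end{align}
We call $\omega$ the {\em margin}. It vanishes exactly when $H\leq L$ or $L\leq H$. Removing a molecule changes each of $\Gamma$ and $\omega$ by at most one, since each is a difference of two terms that fall by amounts in $[0,1]$. The next lemma is proved in the appendix.

\begin{lemma}
\label{lem:dual}
The following hold for nonnegative tables.
\begin{enumerate}
\item[(i)] $\Psi_a(A+B)\leq\Psi_a(A)+\Psi_a(B)$.
\item[(ii)] If $a(u+v)$ lies between $u$ and $v$ (inclusive), then $\psi_a(u,v)=f_a(u,v)$. Otherwise,
\[
\psi_a(u,v)=\max\{(v-u)\theta,0\}<f_a(u,v).
\]
\item[(iii)] $\Psi_a(A)$ is convex in $\theta$, with derivative $\Gamma(A,a)$.
\item[(iv)] $F_0(A)>0$ if and only if $\omega(A)>0$. In that case $\Gamma(A,\cdot)$ has a unique zero $a(A)\in(0,1)$, which is continuous in $A$, and $F_0(A)=\Psi_{a(A)}(A)$.
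\end{enumerate}
\end{lemma}

We write $\theta(A)$ for the value of $\theta$ at $a(A)$. It is unchanged when $A$ is rescaled.

\subsection{Zero-error capacity per unit energy}

We can now state the main result.

\begin{theorem}
\label{thm:main}
Under Assumption \ref{ass:limit}, $\log M_0=nF_0(\bar A)+o(n)$. Thus
\begin{equation}
\label{eqn:main}
\mathcal{E}=kT\,\frac{F(\bar A)}{F_0(\bar A)},
\end{equation}
which is infinite if $F_0(\bar A)=0$. Moreover, every fixed rate below $F_0(\bar A)$ is achieved by codes with both of these properties:
\begin{enumerate}
\item[(a)] They make no errors even if the true counts differ from those in $A$ by up to a given $\Delta=o(n)$, provided that $n_H$ and $n_L$ are exact.
\item[(b)] The transmitter uses only $O(\log n)$ bits of side information, in a bounded number of rounds. These consist of counts of what has left its own reservoirs, and noiseless replies from the receiver.
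\end{enumerate}
\end{theorem}

\begin{IEEEproof}[Proof of the converse]
Take a zero-error code with $M$ messages. Fix an integer vector $0\leq Z\leq H\wedge L$, and put $H'=H-Z$ and $L'=L-Z$. Let $\mathcal{T}(v)$ be the set of words with counts $v$.

Given a message $m$ and words $\mathbf{u}\in\mathcal{T}(H')$ and $\mathbf{v}\in\mathcal{T}(L')$, run the rule for $m$ with the reservoirs releasing molecules in the orders $\mathbf{u}$ and $\mathbf{v}$. Stop at the first time $\tau\geq0$ at which one word is used up, and let $x$ be its reservoir. Append the unused part of the other word to the outputs. This gives a word $\mathbf{w}\in\mathcal{T}(H'+L')$.

The triple $(\mathbf{w},\tau,x)$ determines the first $\tau$ outputs. It also determines the contents at time $\tau$: reservoir $x$ holds $Z$, and the other holds $Z$ plus the appended molecules. By Lemma \ref{lem:pair}, the triple determines $m$. The rule for $m$ then identifies the origin of each output, and so determines $\mathbf{u}$ and $\mathbf{v}$. Therefore
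\begin{equation}
M\,|\mathcal{T}(H')|\,|\mathcal{T}(L')|\leq2(n+1)\,|\mathcal{T}(H'+L')|.
\end{equation}
For $|v|\leq n$ we have the standard bounds \cite{Csiszar11}
\begin{equation}
\label{eqn:types}
(n+1)^{-d}e^{S(v)}\leq|\mathcal{T}(v)|\leq e^{S(v)}.
\end{equation}
Thus $\log M\leq F(H',L')+O(\log n)$. Rounding down a minimizer in (\ref{eqn:F0}) changes each argument of $\phi$ in (\ref{eqn:F}) by at most $2d$, and hence changes $F$ by $O(\log n)$. We conclude that
\begin{equation}
\log M_0\leq F_0(A)+O(\log n)=nF_0(\bar A)+o(n).
\end{equation}
\end{IEEEproof}

The code has three stages. The first sends random words until the margin is almost spent, which leaves boundedly many candidate messages. The second makes the reservoirs equal in size. The third steers the candidates to different remaining contents, so that only one of them can empty both reservoirs correctly. Different candidates may change stage at different times, and the receiver need not know which stage the transmitter is in.

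\begin{IEEEproof}[Proof of achievability]
We may assume that $F_0(\bar A)>0$ and that $\Delta$ is a nonnegative integer. Fix $0<\epsilon<F_0(\bar A)/4$, and choose constants in the following order.
\begin{itemize}
\item Let $\ell$ be an integer greater than $(\log d)/\epsilon$.
\item Choose $0<\zeta<\omega(\bar A)$ such that $F_0(B)\leq\epsilon$ whenever $B\geq0$, $|B|\leq2$ and $\omega(B)\leq\zeta$. This is possible by compactness, since $F_0$ is continuous and vanishes where $\omega$ does.
\item Let $\mathcal{K}=\{B\geq0:|B|\leq2,\ \omega(B)\geq\zeta/2\}$, a compact set. Choose $0<\eta<\zeta/(4d\ell^2)$ such that $|\theta(B)-\theta(B')|\leq\epsilon$ for all $B,B'\in\mathcal{K}$ with $\|B-B'\|_1\leq\eta$.
\end{itemize}
Take $n$ large, $b=\lfloor\eta n\rfloor$, and $M=\lceil e^{n(F_0(\bar A)-4\epsilon)}\rceil$.

The receiver keeps a {\em ledger} for each message. It starts at the table $A_0$ obtained by adding $\Delta$ to every entry of $A$. Each output is subtracted from the row that the message would have selected. The row sums therefore exceed the remaining reservoir sizes, under that message, by $d\Delta$. The true message's ledger stays nonnegative, and ends with all entries in $[0,2\Delta]$.

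{\em Stage 1: forming a list.} For each message $m$, block index $i$, and weight $j\in\{0,\ldots,b\}$, choose independently a uniformly random binary word of length $b$ and weight $j$. Let $A_i$ be the ledger of $m$ after $i$ blocks. If $A_i$ has a negative entry, the receiver drops $m$. Otherwise, if $\omega(A_i)<\zeta n$, then $m$ is {\em listed} and passes to Stage 2. In the remaining case, $m$ sends its word with index $i$ and weight
\begin{equation}
j_i=\lfloor a_ib\rfloor,\qquad a_i=a(A_i).
\end{equation}
This is allowed, since each reservoir holds at least $\zeta n-d\Delta\geq b$ molecules. Every message is eventually dropped or listed, and the true message is listed.

Suppose $m$ is listed after $J$ blocks. All its ledgers $A_0,\ldots,A_J$ have margin at least $\zeta n-b$, so they lie in $n\mathcal{K}$. Let $B_i=A_i-A_{i+1}$ be the table of joint input and output counts in block $i$. By Lemma \ref{lem:dual},
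\begin{equation}
\label{eqn:step}
F_0(A_i)=\Psi_{a_i}(A_i)\leq\Psi_{a_i}(B_i)+\Psi_{a_i}(A_{i+1}).
\end{equation}
For the first term, (\ref{eqn:identity}) gives
\begin{equation}
\Psi_{a_i}(B_i)\leq F(B_i)+f_{a_i}(j_i,b-j_i).
\end{equation}
Bounding relative entropy by chi-squared distance shows that $f_{a_i}(j_i,b-j_i)\leq1/(ba_i(1-a_i))$. This is $O(1/b)$, since $a(\cdot)$ is bounded away from $0$ and $1$ on $\mathcal{K}$.

For the second term, $\Gamma(A_i,a_i)=0$ implies $|\Gamma(A_{i+1},a_i)|\leq b$. Convexity in $\theta$ then gives
\begin{align}
&\Psi_{a_i}(A_{i+1})-F_0(A_{i+1})\nonumber\\
&\qquad\leq\Gamma(A_{i+1},a_i)\big(\theta(A_i)-\theta(A_{i+1})\big)\leq\epsilon b.
\end{align}
Sum (\ref{eqn:step}) over $i$, using $Jb\leq n$ and $F_0(A_J)\leq\epsilon n$. We obtain
\begin{equation}
\label{eqn:info}
\sum_{i<J}F(B_i)\geq n\big(F_0(\bar A)-2\epsilon\big)-o(n),
\end{equation}
uniformly over all sequences of tables that lead to listing.

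Now fix an output word of length $n$. By (\ref{eqn:F2}) and (\ref{eqn:types}), a random word of weight $j_i$ has table $B_i$ with block $i$ of the output with probability at most $(b+1)^2e^{-F(B_i)}$. The number of blocks is bounded, so there are only polynomially many sequences of tables, and each sequence fixes the weights. By (\ref{eqn:info}) and independence across blocks, the probability $p$ that a given message is listed satisfies $Mp\leq e^{-\epsilon n}$.

For the fixed output word, these events are independent across messages. Hence the probability that $\ell$ or more messages are listed is at most $e^{-\epsilon\ell n}$. Since $d^ne^{-\epsilon\ell n}<1$, some codebook lists fewer than $\ell$ messages for {\em every} output word. Fix such a codebook. From now on the receiver follows all listed messages, even if their ledgers become negative.

{\em Stage 2: equalizing the sizes.} For a listed message, let $q$ be the smaller remaining reservoir size, rounded down to a multiple of $b$. The message draws from the high reservoir until $q$ molecules remain there, and then does the same with the low reservoir. It finishes at time $n-2q$.

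During this stage, the first term of (\ref{eqn:margin}) falls by less than $b$, and the subtracted term does not rise. So the ledger's margin is at least $\zeta n-2b\geq\zeta n/2$. Let $D$ denote the high row of the ledger minus its low row. The row sums are now equal, so $\|D\|_1=2\omega$. Thus, at the end of Stage 2,
\begin{equation}
\label{eqn:entry}
\|D\|_\infty\geq\zeta n/d.
\end{equation}

{\em Stage 3: separating the candidates.} Divide time into frames of length $2b$, counting backward from $n$. Every listed message finishes Stage 2 at a frame boundary. A {\em normal} frame consists of $b$ high draws followed by $b$ low draws, and a {\em reversed} frame has the opposite order.

Let $W$ be the output counts in the first half of a frame minus those in the second half, so $\|W\|_\infty\leq b$. A normal frame changes $D$ by $-W$, and a reversed frame changes it by $+W$. In particular, the difference between the vectors $D$ of two messages is constant while both send normal frames.

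The receiver keeps a queue and a set of {\em settled} messages, both initially empty. At each frame boundary, the following steps are taken.
\begin{enumerate}
\item Messages that have just finished Stage 2 join the queue, in order of their labels.
\item If the vector $D$ of the head of the queue is more than $4\Delta$ from that of every settled message, in the maximum norm, the head leaves the queue and is settled. This step is repeated as long as it applies.
\item The remaining head, if any, sends a reversed frame. All other messages in Stage 3 send a normal frame.
\end{enumerate}
These decisions depend only on past outputs. At time $n$, the receiver announces the listed message with $\|D\|_\infty\leq2\Delta$. The true message has this property, so we must show that no other does.

Settled messages send only normal frames, so their vectors $D$ stay more than $4\Delta$ apart. At most one of them can end with $\|D\|_\infty\leq2\Delta$. It remains to exclude messages still in the queue.

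Call a maximal run of frames with the same head a {\em turn}. There are fewer than $\ell$ turns, and the settled set is constant during each. Let $V$ be the running sum of $W$ within a turn. Relative to every settled message, the head has moved by $2V$. At the start of each frame of the turn, the head is within $4\Delta$ of some settled message. At those times, each coordinate of $V$ therefore lies in a fixed union of at most $\ell$ intervals of length $4\Delta$.

A coordinate of $V$ moves by at most $b$ per frame. Hence these intervals, enlarged by $b$ on each side, cover the whole interval between its least and greatest values in the turn. Its range is thus at most $\ell(4\Delta+2b)$. Within a turn, every message in Stage 3 moves by the increments of either $V$ or $-V$.

While a message is in the queue, every frame belongs to a turn. By (\ref{eqn:entry}) and the choice of $\eta$, a message that is never settled ends with
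\begin{equation}
\|D\|_\infty\geq\frac{\zeta n}{d}-\ell^2(4\Delta+2b)\geq\frac{\zeta n}{2d}-o(n).
\end{equation}
This exceeds $2\Delta$, so the decoder is always correct. Since $\epsilon$ is arbitrary, this proves achievability and property (a).

{\em Side information.} In Stage 1, the transmitter needs only the tables $B_i$, each consisting of $2d$ integers no larger than $n$. In Stage 2 it needs nothing. In Stage 3 it needs to know whether its message is the head. At each frame boundary, the receiver reports whether there is a head. If there is, then for each other message in Stage 3, it sends a position at which that message's binary label differs from the head's, together with the head's bit there. Labels have $O(n)$ bits, so this takes $O(\ell\log n)$ bits. The numbers of blocks and frames are bounded, which proves (b).
\end{IEEEproof}

\subsection{When the Landauer energy is attained}

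Let $c_{H,y}$, $c_{L,y}$ and $c_y$ be the limiting mole fractions of species $y$ in the high reservoir, the low reservoir, and the two together.

\begin{corollary}
\label{cor:threshold}
Under Assumption \ref{ass:limit}, $\mathcal{E}=kT$ if and only if
\begin{equation}
\label{eqn:criterion}
c_{H,y}\,c_{L,y}\leq c_y^2\quad\text{for every species } y.
\end{equation}
This always holds for reservoirs of equal size. For one solute with mole fractions $0<c_L<c_H<1$, put $\rho=c_H/c_L$ and suppose $r=\lim n_L/n_H\geq1$. Then
\begin{equation}
\label{eqn:trichotomy}
\begin{array}{ll}
\mathcal{E}=\infty, & \rho\leq r,\\
kT<\mathcal{E}<\infty, & r<\rho<r^2,\\
\mathcal{E}=kT, & \rho\geq r^2.
\end{array}
\end{equation}
\end{corollary}
\begin{IEEEproof}
Put $a=|\bar H|$. Since $c_y=\bar H_y+\bar L_y$,
\begin{equation}
(ac_y-\bar H_y)(ac_y-\bar L_y)=a(1-a)(c_{H,y}c_{L,y}-c_y^2).
\end{equation}
So (\ref{eqn:criterion}) says that $ac_y$ lies between $\bar H_y$ and $\bar L_y$ for all $y$. If it holds, then $\Gamma(\bar A,a)=0$, and Lemma \ref{lem:dual} and (\ref{eqn:identity}) give $F_0=\Psi_a=F$. If it fails, Lemma \ref{lem:dual}(ii) gives $F_0\leq\Psi_a<F$. For equal sizes, (\ref{eqn:criterion}) is the inequality of arithmetic and geometric means.

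For $r\geq1$, condition (\ref{eqn:criterion}) says that $\bar H_y/\bar L_y$ is outside the open interval $(1/r,r)$. For the solvent this ratio is below $1/r$. For the solute it is $\rho/r>1/r$, so the condition becomes $\rho\geq r^2$. Finally, the margin vanishes exactly when $\rho/r\leq1$.
\end{IEEEproof}

In terms of the chemical potential difference $\mu=kT\log\rho$, the two thresholds are $kT\log r$ and $2kT\log r$. The case $r<1$ follows by exchanging the two reservoirs and the two species.

The middle range of (\ref{eqn:trichotomy}) is also explicit. There, the zero of $\Gamma$ is
\begin{equation}
a=\frac{1-rc_L}{(1-c_H)+r(1-c_L)},
\end{equation}
as is checked by substitution, and Lemma \ref{lem:dual} gives
\begin{align}
(1+r)F_0(\bar A)&=(c_H-rc_L)\log\frac{1-a}{a}\nonumber\\
&\quad+f_a\big(1-c_H,\,r(1-c_L)\big).
\end{align}
In the dilute limit of \cite{Eckford18}, with $r$ and $\rho$ fixed, $a\to1/(1+r)$ and the last term is $O(c_H^2)$. Hence, for $r<\rho<r^2$,
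\begin{equation}
\frac{\mathcal{E}}{kT}\to\frac{\rho\log\rho-(\rho+r)\log\frac{\rho+r}{1+r}}{(\rho-r)\log r}.
\end{equation}
For example, with $r=4$, the cost is infinite at $\rho=4$, about $1.99\,kT$ at $\rho=5$, and exactly $kT$ from $\rho=16$ onward.

\subsection{Communication without feedback}

Without feedback, each message is a fixed binary word of weight $n_H$. Let $M_0'$ be the largest size of a zero-error code of this kind. The classical arguments of Johnson \cite{Johnson62} and Elias--Bassalygo \cite{Bassalygo65} show that feedback cannot be omitted.

\begin{theorem}
\label{thm:nofb}
Under Assumption \ref{ass:limit}, let $\lambda=|\bar H\wedge\bar L|$. If $\lambda>0$, then $\liminf G/\log M_0'>kT$. If $\lambda>|\bar H||\bar L|$, then $M_0'$ is bounded.
\end{theorem}
\begin{IEEEproof}
Suppose two codewords are at Hamming distance $2t\leq2|H\wedge L|$. Choose an integer vector $0\leq Z\leq H\wedge L$ with $|Z|=t$. Place $Z$, $Z$, $H-Z$ and $L-Z$ on the positions where the inputs are $(1,0)$, $(0,1)$, $(1,1)$ and $(0,0)$, respectively. This output is possible for both. So in a zero-error code, all distances exceed $2|H\wedge L|$.

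Suppose $K$ codewords have the same table $B=(H',L')$ with some output word. Put $Q(B)=\sum_yH_y'L_y'/(H_y'+L_y')$, omitting empty columns. A position at which $j$ of the codewords have a one contributes $2j(K-j)$ to the sum of distances over ordered pairs. By concavity within the positions of each species, that sum is at most $2K^2Q(B)$. Therefore
\begin{equation}
\label{eqn:johnson}
(K-1)\,|H\wedge L|\leq K\,Q(B).
\end{equation}
A constant output word gives $K=M_0'$ and $Q(B)=n_Hn_L/n$, which proves the second claim.

For the first claim, $\lambda>0$ implies $Q(\bar A)<\lambda$. Let $\bar B=(1-s)\bar A+s\Pi$, where $\Pi$ is the product distribution with the marginals of $\bar A$. For small $s>0$ we still have $Q(\bar B)<\lambda$, while convexity at fixed marginals gives $F(\bar B)\leq(1-s)F(\bar A)$.

Take integer tables $B=n\bar B+o(n)$ with row sums $n_H,n_L$. By (\ref{eqn:johnson}), $K$ is bounded for every output word. By (\ref{eqn:types}), a uniformly random word with the column sums of $B$ has table $B$ with a given codeword with probability $e^{-F(B)+O(\log n)}$. Averaging gives $\log M_0'\leq n(1-s)F(\bar A)+o(n)$.
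\end{IEEEproof}

For one solute, the solvent alone gives $\lambda\geq(1-c_H)\min(|\bar H|,|\bar L|)$. Thus $M_0'$ is bounded whenever $c_L<c_H<\min(|\bar H|,|\bar L|)$, which includes the dilute limit at any fixed size ratio.

\section{Discussion and Conclusion}

In \cite{Eckford18}, all matched pairs of reservoirs are equally efficient. With feedback and zero error, the pairs that satisfy (\ref{eqn:criterion}) still cost $kT$ per nat, and every other pair costs the strictly larger amount (\ref{eqn:main}).

The code relies on the counts being bounded from both sides. Equal reservoirs with $c_L=p$ and $c_H=1-p$ carry $\log2-S(p,1-p)$ nats per use for every $p<1/2$. In contrast, a binary channel that corrupts {\em at most} a fraction $p$ of its symbols has zero feedback capacity for $p\geq1/3$ \cite{Berlekamp64}.

The penalty in (\ref{eqn:main}) is specific to two reservoirs, and four compartments remove it. Set aside samples of equal size and known contents from the two reservoirs, with size growing as $o(n)$ and the same limiting compositions. On the remaining molecules, a single random block gives a bounded list at any rate below $F(\bar A)$, by the union bound used in Stage 1. Theorem \ref{thm:main} then lets the two samples convey the position of the message in that list.

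Our codebooks are obtained by a probabilistic argument, and we have not sought efficient ones. We have also not treated lost or reordered molecules, or uncertainty in the counts that is proportional to $n$.

\appendix

Here we prove Lemma \ref{lem:dual}.

(i) The function $f_a$ is convex and homogeneous of degree one, hence subadditive. If $z$ and $z'$ are minimizers for $(u,v)$ and $(u',v')$, then $z+z'$ is feasible for $(u+u',v+v')$. So $\psi_a$ and $\Psi_a$ are subadditive.

(ii) If $\min(u,v)=0$, then $z=0$ is the only choice, and $a(u+v)$ lies between $u$ and $v$. If $u=v>0$, then $z=u$ gives $\psi_a=0$, while $f_a(u,u)>0$ unless $a=1/2$. Both cases agree with the claim. Otherwise, put $\beta=(u-z)/(u+v-2z)$. Then
\begin{equation}
\frac{d}{dz}f_a(u-z,v-z)=\log\frac{a(1-a)}{\beta(1-\beta)}.
\end{equation}
As $z$ increases to $\min(u,v)$, $\beta$ moves monotonically away from $1/2$, to $0$ or $1$. The derivative therefore increases to infinity. It is nonnegative at $z=0$ exactly when $a(u+v)$ lies between $u$ and $v$, and then the minimum is at $z=0$.

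If the derivative is negative at $z=0$, the minimum is strictly smaller than $f_a(u,v)$, and occurs at $\beta\in\{a,1-a\}$. When $u-v$ and $\theta$ have the same sign, $\beta=a$ and the value is $0$. When they have opposite signs, $\beta=1-a$ and the value is $(v-u)\theta$.

(iii) The function $\psi_a(u,v)$ is continuous in $\theta$. By (ii), its derivative with respect to $\theta$ is
\begin{equation}
\left\{
\begin{array}{ll}
\min(u,v)-u, & a(u+v)<\min(u,v),\\
\max(u,v)-u, & a(u+v)>\max(u,v),\\
a(u+v)-u, & \text{otherwise}.
\end{array}
\right.
\end{equation}
Here we used that $\theta<0$ in the first case and $\theta>0$ in the second. The derivative equals $\med\{u,v,a(u+v)\}-u$, which is continuous and nondecreasing. Summing over species proves the claim.

(iv) If $\omega(A)=0$, then $Z=H\wedge L$ empties one reservoir, so $F_0(A)=0$. Conversely, if $F(H-Z,L-Z)=0$, then one of $H-Z$ and $L-Z$ is a multiple of the other. So $H\leq L$ or $L\leq H$, and $\omega(A)=0$.

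Now let $\omega(A)>0$. Formula (\ref{eqn:Gamma}) is continuous on $0\leq a\leq1$, with
\begin{align}
\Gamma(A,0)&=|H\wedge L|-|H|<0,\\
\Gamma(A,1)&=|L|-|H\wedge L|>0.
\end{align}
Each median is strictly increasing on a possibly degenerate interval centered at $1/2$, and is constant on either side of it. So $\Gamma$ is strictly increasing on the largest of these intervals, and equals $\Gamma(A,0)$ or $\Gamma(A,1)$ outside it. It therefore has a unique zero, at which it changes sign. Joint continuity of $\Gamma$ makes this zero continuous in $A$, and by (iii) it minimizes $\Psi_a(A)$.

\end{document}
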